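# Sampled Shadow Prices Overfit: Lower Bounds for Online Ranking with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to rank under traffic commitments is to solve a linear program on the first $\epsilon$-fraction of the sessions, and to rank every later session by a matching weighted with the dual prices. For $n$ sessions in random order, $m$ slots and $T$ constraints, Shah, Soni and Chevalier state that this meets all commitments once they are of order $T\log(mn)/\epsilon^3$.

We prove lower bounds for this algorithm. They hold for small $\epsilon$, for $m$ at least a fixed power of $1/\epsilon$, for $3\le T\le m$, and for any fixed safety factor $1\pm O(\epsilon)$. If dwell time and clicks share one position curve, commitments of order $T\log m/(\epsilon^3\log(1/\epsilon))$ can be missed with probability $0.9$. This matches the stated condition up to the factor $\log(1/\epsilon)$ when $n$ is polynomial in $m$. If they follow two curves, even nonincreasing and arbitrarily close ones, the bound rises to $T\log^2 m/(\epsilon^3\log(1/\epsilon))$, and the stated guarantee is false. The instances are feasible with a factor two to spare and survive small perturbations, so ties are not the cause. The bounds concern the sampled linear program, not all online algorithms.

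## 1 Introduction

A web portal ranks documents in a stream of sessions. It wants to maximize dwell time, but has also promised clicks to its partners. Shah, Soni and Chevalier [SSC] reconcile these goals with one price per promise. They learn the prices from an initial sample and then serve each session with a maximum-weight matching.

Their guarantee requires the smallest commitment $B$ to be of order $T\log(mn)/\epsilon^3$. This condition comes from a union bound over everything the prices could do. The linear program outputs only one price vector, so one might expect the condition to be very pessimistic. We show that it is nearly necessary when all metrics share one position effect, and insufficient when they do not. The digits of a learned price can record the sampling noise, and later sessions can react to those digits.

**Comparison to related work:** Learning prices once goes back to Devanur and Hayes [DH], Feldman et al. [FHKMS] and Agrawal, Wang and Ye [AWY], all of whom use union bounds. For accept/reject requests, Molinaro and Ravi [MR] remove the dependence on $n$ by perturbing the input. A recent sample bound for static prices [TW] still depends on the logarithm of the number of options per request. Algorithms that adapt as they go need only $B$ of order $\log T/\epsilon^2$ for packing problems [KRTV, GM, AD], matching a lower bound of [AWY].

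Hsu et al. [HMRRV] prove VC-dimension lower bounds linear in the number of prices. Such bounds show that *some* price vector overfits, but not that the linear program selects it. We know of no earlier lower bound for the sampled program that grows with $m$. In general convex optimization, subdifferentials need not converge uniformly [TR], and an empirical minimizer can fail to be nearly stationary [ADS]. Making a minimizer encode its sample is a known device; see Feldman [F].

We use the $m^{\Omega(\log m)}$ lower bound for parametric shortest paths of Carstensen [C] and Mulmuley and Shah [MS], made planar by Gajjar and Radhakrishnan [GR]. Lemma 6.1 is a variant of their recursion, and we do not improve its growth rate. Our quadratic bound in Theorem 4.3 was suggested by the $m(m-1)$ bound for planar matchings under rotation [BCS].

Our contributions, under the parameter restrictions of Theorem 4.1, are the following.

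- **One curve:** The sampled program can fail at $B=\Omega(T\log m/(\epsilon^3\log(1/\epsilon)))$. Three constraints already force a dependence on the number of documents.
- **Two curves:** It can fail at $B=\Omega(T\log^2 m/(\epsilon^3\log(1/\epsilon)))$. This refutes the feasibility claims of [SSC, Theorem 5.1], even in general position.
- **Counting rankings:** With one constraint and two curves, a session can pass through $m^{\Omega(\log m)}$ outcomes as the price varies. If the curves order the slots in the same way, it passes through at most $\binom m2+1$.

**Notation:** A ranking $\sigma$ is a bijection from documents $e\in[m]$ to slots $p\in[m]$. Sessions are indexed by $k$ and constraints by $t$. Logarithms are natural unless a base is shown.

## 2 Formulation

A *page* consists of a dwell curve $v\in[0,1]^m$ and a click curve $w\in[0,1]^m$. Write
$$V_\sigma(u)=\sum_e u_ev_{\sigma(e)},\qquad W_\sigma(a)=\sum_e a_ew_{\sigma(e)}.$$
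Session $k$ has nonnegative weight vectors $u_k,a_{k1},\dots,a_{kT}$. The ranking $\sigma$ earns $V_\sigma(u_k)$ and delivers $W_\sigma(a_{kt})$ to constraint $t$. The total delivered to $t$ must reach $b_t$, and $B=\min_tb_t$.

This is the model of [SSC] with rank-one matrices $C_k=u_kv^\top$ and $A_{kt}=a_{kt}w^\top$. The case $v=w$ is their reference CTR model.

Their algorithm has a safety factor $\nu$. It observes the set $S$ of the first $\epsilon n$ sessions and solves the linear program on $S$ with commitments $\nu\epsilon b_t$. The dual prices of this program are the minimizers over $\lambda\ge0$ of
$$\Phi_S(\lambda)=\sum_{k\in S}\max_\sigma\Big[V_\sigma(u_k)+\sum_t\lambda_tW_\sigma(a_{kt})\Big]-\nu\epsilon\sum_t\lambda_tb_t .$$
Every later session receives a *best ranking*, meaning one that maximizes the bracket at these prices.

Exact ties can defeat any pricing rule, so they are customarily excluded. An instance is in *general position* if, at every price vector, at most $T$ sessions have two best rankings with different deliveries.

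## 3 The Construction

Our building block is a session that reads a digit of a price. Fix an integer $Q\ge1$ and scales $\delta_1,\dots,\delta_h>0$. A real number $\lambda$ *has digits* $z\in\{0,\dots,Q\}^h$ if the remainders
$$\rho_j=\lambda-\sum_{i\le j}z_i\delta_i$$
satisfy $|\rho_j|\le\delta_j/4$ for $j=1,\dots,h$. We set $\rho_0=\lambda$.

**Definition 3.1.** Let $\alpha\in\{-1,1\}$ and $\theta\in\mathbb R$. A *probe* consists of real vectors $u,c,a$, a vector $f\ge0$ with $W_\sigma(f)\le3/2$ for all $\sigma$, and constants $K_0,\dots,K_h$, with the following property. Whenever $\lambda$ has digits $z$, the pairs $(W_\sigma(f),W_\sigma(a))$ attained by the maximizers of $V_\sigma(u)+W_\sigma(c+\lambda a)$ are exactly the pairs
$$\Big(x,\ \alpha x+K_0+\sum_jK_jz_j\Big),\qquad x\in\operatorname*{argmax}_{x\in\{0,1\}}\ \alpha x(\rho_h-\theta).$$
We call $x$ the *bit* of the probe.

The hard instance has three kinds of sessions.

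1. *Readers* come in pairs of equally large groups. One group in each pair delivers clicks to constraint $T$, and a digit of a price decides which.
2. *Dials* force that digit to record which of the two groups was sampled more often.
3. *Anchors* hold a sum of prices at a prescribed value.

At the learned prices, the better-sampled group of every pair is the one that delivers. Constraint $T$ therefore looks slack on the sample and gets price zero. It is then missed on the full stream.

A price can record about $\log m/\log(1/\epsilon)$ such comparisons on a one-curve page, and about $\log^2m/\log(1/\epsilon)$ on a two-curve page.

## 4 Theoretical Limits

We work under the assumptions of [SSC].

1. **Assumption 1:** Sessions arrive in uniformly random order.
2. **Assumption 2:** The full and sampled programs are strictly feasible.
3. **Assumption 3:** The number $n$ is known.
4. **Assumption 4:** All rewards and deliveries of a session lie in $[0,1]$.

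**Theorem 4.1.** *There are absolute constants $c_1,C_1,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ with $1/\epsilon$ an integer, and let*
$$\epsilon\le\Delta\le\sqrt\epsilon,\qquad|\nu-1|\le\Delta,\qquad m\ge\epsilon^{-C_1},\qquad3\le T\le m.$$
*Parts 1 and 2 each give an instance satisfying Assumptions 1–4 on which, with probability at least $0.9$, the algorithm delivers less than $(1-\Delta)b_T$ to constraint $T$. This holds however it breaks ties and ranks the sampled sessions. In both instances $n\le\min(8B,m^2)$, all $b_t\le n/4$, and every session has a ranking that delivers at least $1/2$ to all constraints at once.*

1. *There is such an instance with $v=w=(1,0,\dots,0)$ and*
$$B\ge\frac{c_1T\log m}{\epsilon\Delta^2\log(1/\epsilon)}.$$
2. *For every $\gamma>0$, there is such an instance with nonincreasing curves, $v_1=w_1=1$, $\|v-w\|_\infty\le\gamma$, and*
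$$B\ge\frac{c_1T\log^2m}{\epsilon\Delta^2\log(1/\epsilon)}.$$
3. *In both cases the failure persists under all sufficiently small changes of the curves and weights.*

For comparison, the union-bound argument of [AWY, SSC] is valid for one curve. We state the resulting bound, which is not new in substance.

**Proposition 4.2.** *Suppose that Assumptions 1–4 hold, $v=w$, the instance is in general position, and ties are broken by document index. Let $\epsilon\le1/6$ and $\nu=1+4\epsilon$. If*
$$\epsilon^3B\ge3T\log(nm^2)+3\log(T/\epsilon),$$
*then all commitments are met with probability at least $1-\epsilon$.*

The next theorem shows where that argument breaks for two curves.

**Theorem 4.3.** *Consider the function $\lambda\mapsto\max_\sigma[V_\sigma(u)+\lambda W_\sigma(a)]$ on $\lambda>0$.*

1. *For some nonnegative $u,a,v,w\in\mathbb R^m$, it has $m^{\Omega(\log m)}$ linear pieces.*
2. *If $v$ and $w$ are both nonincreasing, it has at most $\binom m2+1$ linear pieces.*

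**Remarks**

(1) Theorem 5.1 of [SSC] assumes $\epsilon^3B\ge\log(2C_0T/\epsilon)+(T+1)\log(m^2n)$. With probability $1-\epsilon$, it promises delivery $b_t$ for $\nu=1+4\epsilon$, and $(1-2\epsilon)b_t$ for $\nu=1-\epsilon$. Take $\Delta=4\epsilon$ in Theorem 4.1(2). Since $n\le m^2$, the assumption holds once $m$ is a large enough power of $1/\epsilon$, and both promises fail. Their proof uses a bound $C_0(m^2n)^{T+1}$ on the number of price-induced rankings, which Theorem 4.3(1) refutes.

(2) With the same $\Delta$, Theorem 4.1(1) and Proposition 4.2 determine the one-curve threshold for $n\le m^2$ up to a factor $O(\log(1/\epsilon))$.

(3) By Part 3, both instances can be put in general position. Perturb the curves so that $v$ has distinct entries, and add small independent continuous noise to the dwell weights. Ties in $T+1$ sessions then impose $T+1$ linear equations on $T$ prices, with independent continuous constant terms. Almost surely these have no solution.

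(4) The instance depends on $\nu$, and the constants are large. The theorem is a worst-case statement about this algorithm and does not cover regularized or repeatedly updated prices.

## 5 Conclusion

Within the range of Theorem 4.1, the factors $T$ and $\log m$ in the analysis of sampled shadow prices reflect real overfitting. An arbitrarily small departure from the reference CTR model can cost a further factor $\log m$. Two questions remain.

- Is $\log^2m$ the right order for two curves? We have no matching upper bound. A union bound would need control of the shadows of the Birkhoff polytope, whose size is asked about in [HY].
- Is the factor $\log(1/\epsilon)$ in Theorem 4.1 necessary, and what happens for $T=2$?

## 6 Proofs

We first build probes out of lattice walks. A *block* of length $L$ consists of directions $d_1,\dots,d_L\in\{-1,1\}$ and functions $\phi_i,\psi_i:\mathbb Z\to\mathbb R$ for $0\le i\le L$. A walk $x\in\{0,1\}^L$ from height $y_0$ visits the heights $y_i=y_{i-1}+d_ix_i$. Its *score* is
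$$\sum_i\big(\phi_i(y_i)+\lambda\psi_i(y_i)\big),$$
and its *slope* is the coefficient of $\lambda$.

Blocks can be concatenated, and their scores add. A cost for taking step $i$ can be included, because $x_i=d_i(y_i-y_{i-1})$.

**Lemma 6.1.** *Fix $Q$, scales $\delta_1,\dots,\delta_h$, a real $\alpha$, and $\bar y,\Gamma>0$. There are a block of length $Q(3^h-1)$, constants $K_j$, distinct walks $x^z$ and constants $c_z$, for $z\in\{0,\dots,Q\}^h$, with these properties. From any height $y$, the walk $x^z$ ends at $y$ and scores*
$$\alpha y\Big(\lambda-\sum_jz_j\delta_j\Big)+\lambda\sum_jK_jz_j+c_z.\tag{1}$$
*If $|y|\le\bar y$ and $\lambda$ has digits $z$, it beats every other walk from $y$ by at least $\Gamma$.*

*Proof.* For $h=0$, take the block of length zero with $\phi_0=0$ and $\psi_0(y)=\alpha y$.

For $h\ge1$, let $F(\alpha')$ be the block for the first $h-1$ scales with coefficient $\alpha'$, height bound $\bar y+Q3^h$ and margin $\Gamma'$. Write $\delta=\delta_h$ and $\rho=\rho_{h-1}$. Concatenate
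$$F(\alpha-M),\quad\text{up-ramp},\quad F(2M),\quad\text{down-ramp},\quad F(-M).$$
The ramps have $Q$ steps each, in directions $+1$ and $-1$ respectively. Taking the $i$-th step of either ramp costs $M\delta(i-\frac12)$. The up-ramp also scores $-\frac{\alpha\delta}2(y_{\rm end}^2-y_{\rm start}^2)$. The total length is $3Q(3^{h-1}-1)+2Q=Q(3^h-1)$.

Consider a walk that follows the designated walk in all three sub-blocks, and takes the sets of steps $I$ and $I'$ on the ramps. It enters the sub-blocks at heights $y$, $y+|I|$ and $y+|I|-|I'|$. Up to terms independent of $y,I,I'$, its score is
$$\alpha y(\rho-\delta|I|)-\tfrac{\alpha\delta}2|I|^2+M\sum_{i\in I}\big(\rho-\delta(i-\tfrac12)\big)+M\sum_{i\in I'}\big(\rho-\delta(i-\tfrac12)\big).$$
Let $x^z$ be the walk of this form with $I=I'=\{1,\dots,z_h\}$. This gives (1), where $K_h=2M$ and each earlier $K_j$ is the sum of its values in the sub-blocks. Distinct $z$ give distinct walks.

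If $\lambda$ has digits $z$, then $|\rho-z_h\delta|\le\delta/4$. Each summand $\rho-\delta(i-\frac12)$ is therefore at least $\delta/4$ for $i\le z_h$, and at most $-\delta/4$ for $i>z_h$. Choose $M$ large in terms of $\alpha,\delta,Q,\bar y,\Gamma$. Then $x^z$ beats every other choice of $I,I'$ by $\Gamma$.

Finally, the score of an arbitrary walk is a term common to all walks, plus a quantity bounded independently of $\Gamma'$, minus its losses inside the sub-blocks. A walk that deviates inside a sub-block loses at least $\Gamma'$ there. Choosing $\Gamma'$ large completes the induction. ∎

**The grid page.** Let $L\ge2$ and $m\ge2L(L+1)$. Orient the edges of the grid $\{0,\dots,L\}^2$ east and north. Create one document per edge, and add dummy documents to reach $m$.

Each vertex receives as many slots as its out-degree, with two exceptions. The corner $(L,L)$ receives one slot. The origin receives one slot, plus one for each dummy. A slot $p$ at $(i,j)$ has coordinates $X(p)=X_i$ and $Y(p)=Y_j$, where
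$$X_i=i/L,\qquad Y_0=0,\qquad\tfrac23=Y_1<Y_2<\dots<Y_L=1.$$

Call a ranking *valid* if every dummy sits at the origin and every edge sits at one of its endpoints. In a valid ranking, the slot counts say that the edges sitting at their heads form a unit flow from $(0,0)$ to $(L,L)$. They therefore form a monotone path, and every monotone path arises in this way.

Given a block of length at most $L$, a path *encodes* the walk from height $0$ defined as follows. If $d_i=1$, then $x_i=1$ exactly when step $i$ goes north. If $d_i=-1$, then $x_i=1$ exactly when step $i$ goes east. Every walk is encoded by some path.

**Lemma 6.2.** *For every block of length at most $L$ and every bounded set $\Lambda\subset\mathbb R$, there are vectors $u^\circ,c^\circ,a^\circ$ with this property. For $\lambda\in\Lambda$ and $\omega\ge1$, the maximizers of*
$$\sum_eu^\circ_eX(\sigma(e))+\sum_e(\omega c^\circ_e+\lambda a^\circ_e)Y(\sigma(e))$$
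*are exactly the valid rankings that encode a best walk. On valid rankings, $\sum_ec^\circ_eY(\sigma(e))$ is constant, and $\sum_ea^\circ_eY(\sigma(e))$ is a constant plus the slope of the walk.*

*Proof.* The height after step $i$ is the north coordinate of the path minus $\#\{l\le i:d_l=-1\}$. So the intercept and the slope of the score are both sums of vertex weights along the path.

Up to a constant, a sum of vertex weights $\varphi$ can be written using horizontal edges alone. Give each edge the weight of its head, and subtract the increment along that edge of the potential $\pi(i,j)=\sum_{j'\le j}\varphi(i,j')$. Vertical edges then have weight zero. By symmetry, the sum can also be written using vertical edges alone.

Write the intercept on horizontal edges and the slope on vertical edges. Divide each edge weight by the change in $X$ or $Y$ along that edge. This gives vectors $u^1$ and $a^\circ$. On valid rankings, $\sum_eu^1_eX(\sigma(e))$ and $\sum_ea^\circ_eY(\sigma(e))$ equal the intercept and the slope, up to constants.

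Let $(\bar X_e,\bar Y_e)$ be the midpoint of edge $e$, or the origin if $e$ is a dummy. Up to a term depending only on $e$ and a term depending only on $p$,
$$\bar X_eX(p)+\omega\bar Y_eY(p)\quad\text{equals}\quad-\tfrac12(X(p)-\bar X_e)^2-\tfrac\omega2(Y(p)-\bar Y_e)^2.$$
The right side is maximized exactly at the slots that validity allows for $e$. Each of its two terms is the same at all those slots.

Hence $\sum_e\bar X_eX(\sigma(e))$ and $\sum_e\bar Y_eY(\sigma(e))$ are constant on valid rankings. Every invalid ranking loses at least a fixed positive amount, uniformly in $\omega\ge1$. Take $u^\circ=M\bar X+u^1$ and $c^\circ=M\bar Y$ with $M$ large. ∎

**Lemma 6.3.** *Each of the following pages admits probes with digit bound $Q$, for every choice of at most $h$ scales and every $\alpha\in\{-1,1\}$ and $\theta$.*

1. *The page $v=w=(1,0,\dots,0)$ with at least $2(Q+1)^h$ slots.*
2. *The grid page with $L=Q3^h$, $w=Y$ and $v=(1-\gamma)Y+\gamma X$, for any $0<\gamma<1$.*

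*Proof.* Take one upward step $x_1$ from height $0$, with score $-\alpha\theta x_1$. Follow it by the block of Lemma 6.1 with $\bar y=\Gamma=1$. If $\lambda$ has digits $z$, the best walks are the walks $(x_1,x^z)$ in which $x_1$ maximizes $\alpha x_1(\rho_h-\theta)$. Their slope is $\alpha x_1+\sum_jK_jz_j$.

For the first page, create one document for each walk $(x_1,x^z)$, and pad with duplicates. Let $u,a,f$ be its intercept, its slope and $x_1$ respectively, and let $c=0$.

For the second page, apply Lemma 6.2 with $\omega=1$ to the bounded set of prices that have digits. Put
$$u=u^\circ/\gamma,\qquad c=c^\circ-(1-\gamma)u,\qquad a=a^\circ.$$
Then $V_\sigma(u)+W_\sigma(c+\lambda a)$ is the expression in that lemma. Let $f$ be $3/2$ on the edge from $(0,0)$ to $(0,1)$, and zero elsewhere. On valid rankings, $W_\sigma(f)=x_1$. ∎

### Proof of Theorem 4.1

**Parts 1 and 2.** Throughout, $\epsilon_0$ is small and $C_1$ is large.

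*Parameters.* Put
$$s=\lfloor(200\Delta)^{-2}\rfloor,\quad g=s/\epsilon,\quad R=8g+1,\quad Q=\lfloor m^{1/5}\rfloor,\quad r=\lfloor\log_RQ\rfloor.$$
Take $h=1$ in Part 1, and $h=\lfloor\frac15\log_3m\rfloor-1$ in Part 2. Then put
$$\ell=hr,\qquad J=g\ell,\qquad N=\ell(T-2),\qquad n=4gN.$$
We have $R\le\epsilon^{-3}$, $r\ge\log m/(30\log(1/\epsilon))$, $J\le Q$ and $n\le m^2$.

By Lemma 6.3, the corresponding page on $m-1$ slots admits probes with up to $h+1$ scales. We use this page for now and add the last slot and document later. In Part 2, decrease $\gamma$ until $\gamma<1$ and sorting the slots by $v$ also sorts them by $w$. In Part 1, set $\gamma=0$.

In both parts $v\ge(1-\gamma)w$, with equality at some slot where $w=0$ and at some slot where $w=1$. Let $\mathbf o$ be the positive constant vector with $W_\sigma(\mathbf o)=1$ for every $\sigma$.

For integers $0\le\zeta_i\le2g$, we will repeatedly use the bound
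$$0\le\sum_{i>j}\zeta_iR^{-i}\le R^{-j}/4.\tag{2}$$

*The dial probe.* Take the probe with scales $R^{-r},R^{-2r},\dots,R^{-hr}$, with $\alpha=1$ and $\theta=0$. Its value is a maximum of finitely many affine functions of $\lambda$. So there is $\Omega\ge1$ such that all maximizers at all $\lambda\le1-\Omega$ have the same $W_\sigma(a)$. Subtract a multiple of $\mathbf o$ from $a$ to make this value zero.

Now let $\lambda=\sum_{i=1}^\ell\zeta_iR^{-i}$. Group the $\zeta_i$ into runs of length $r$. By (2), $\lambda$ has digits that are linear in $\zeta$, and $\rho_h=0$. Both bits are therefore optimal, and for fixed constants $K_0,\kappa_i$,
$$W_\sigma(a)=x+K_0+\sum_i\kappa_i\zeta_i.\tag{3}$$

*The reader probes.* For $i\in[\ell]$ and $\alpha=\pm1$, take the probe with $\theta=(g+\frac12)R^{-i}$ and scales
$$\Omega,\ R^{-\min(r,\,i-1)},\ R^{-\min(2r,\,i-1)},\ \dots,\ R^{-\min(hr,\,i-1)}.$$
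Let $\lambda=q\Omega+\sum_{l=1}^\ell\zeta_lR^{-l}$ with $q\in[J]$. By (2), $\lambda$ has digits, where a repeated scale gets the digit zero. Its last remainder lies in $[\zeta_iR^{-i},(\zeta_i+\frac14)R^{-i}]$. So the probe with $\alpha=1$ has bit $1$ exactly when $\zeta_i>g$. The probe with $\alpha=-1$ has the opposite bit.

*The sessions.* Rename constraint $T-1$ as $0$. For each $t\in[T-2]$, create the following sessions, which *belong to* $t$:

- $J$ dials, numbered $q=1,\dots,J$;
- for each $i\in[\ell]$ and each $\alpha=\pm1$, a group of $g$ readers.

Add $n/4$ anchors. This makes $n$ sessions in all.

Let $\mu=T(J+1)\Omega$, and let $\eta>0$ be small. All $O(\cdot)$ terms below refer to $\eta\to0$ with everything else fixed. In the table, $u,c,a$ come from the session's probe, and $\mathbf 1_1$ is the indicator of document 1.

| Session | Dwell weights | $\tilde c$ | $\tilde a$ |
|---|---|---|---|
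| dial $q$ | $\eta u$ | $\eta(c-q\Omega a)/\mu$ | $\eta a$ |
| reader $(i,\alpha)$ | $\eta^2u$ | $\eta^2c/\mu$ | $\eta^2a-\alpha\eta\kappa_i\mathbf o$ |
| anchor | $-\frac{\mu}{4(1-\gamma)}\mathbf 1_1$ | $\frac14\mathbf 1_1$ | $0$ |

A session has click weights $\mathbf o/8+\tilde c$ in each of the constraints $0,\dots,T-2$. It has the additional weights $\tilde a$ in the constraint to which it belongs. In constraint $T$, readers have weights $f/4$, and all other sessions have weights $\mathbf o/8$. For small $\eta$, all click weights are nonnegative and all deliveries are at most $3/8+O(\eta)$.

The commitments are
$$b_0=\frac{5n}{32\nu},\qquad b_t=b_0+\frac{\eta}{\nu\epsilon}\Big(\frac12+K_0+g\sum_i\kappa_i\Big),\qquad b_T=\frac{(1+10\Delta)n}8,$$
for $t\in[T-2]$. They all lie in $[n/8,n/4]$. Hence $B\ge g\ell(T-2)/2$, which gives both stated bounds on $B$.

Now add a slot with $v=w=0$. Give each session a reserve document, with click weight $1/2$ in every constraint and a very negative dwell weight. Placing it in the top slot delivers at least $1/2$ to every constraint. So Assumption 2 holds for every sample, and all deliveries stay below $1$.

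We will consider only finitely many price vectors. At each of them, every best ranking puts the reserve document in a slot with $v=0$. All such slots have $w=0$ and are interchangeable. We may therefore ignore the reserve document and the added slot.

Adding a constant to all dwell weights changes no decision. Multiplying them by a positive constant only rescales the prices. We can thus satisfy nonnegativity and Assumption 4 with room to spare. We continue with the unnormalized weights.

*Good samples.* For a pair of reader groups $(t,i)$, let $D_{ti}$ be the number of sampled readers with $\alpha=1$ minus the number with $\alpha=-1$. Call $S$ *good* if:

- (a) every $t\in[T-2]$ has a sampled dial;
- (b) at least $3\epsilon n/16$ anchors are sampled;
- (c) $\sum_{t,i}|D_{ti}|\ge N\sqrt s/4$.

Condition (a) fails with probability at most $T(1-\epsilon)^J\le Te^{-s\ell}$. This is at most $1/m$, because $s\ge1/(2\cdot200^2\epsilon)$ implies $s\ell\ge2\log m$.

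The number of sampled anchors has mean $\epsilon n/4=sN$ and variance at most $sN$. So (b) fails with probability at most $16/N$.

For (c), let $S'$ consist of the first $\mathrm{Bin}(n,\epsilon)$ arrivals. Then $S'$ contains each session independently, and $\mathbb E|S\triangle S'|^2\le4sN$. The corresponding differences $D'_{ti}$ are independent. Each is a sum of independent symmetric $\{0,\pm1\}$ variables, with total variance $\tau^2\in[s,2s]$ and fourth moment at most $\tau^2+3\tau^4\le4\tau^4$. Hölder's inequality gives $\mathbb E|D'_{ti}|\ge\tau/2\ge\sqrt s/2$. Also,
$$\sum|D_{ti}|\ge\sum|D'_{ti}|-|S\triangle S'|.$$
Apply Chebyshev's inequality to both terms, with deviation $N\sqrt s/8$. It shows that (c) fails with probability at most $384/N$.

Since $N\ge r\ge C_1/30$, the sample is good with probability at least $0.9$.

*The learned prices.* Fix a good $S$. Let $q_t$ be the smallest number of a sampled dial belonging to $t$. Define
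$$\lambda_t^*=q_t\Omega+\sum_i(g+D_{ti})R^{-i}\quad(t\in[T-2]),\qquad\lambda_0^*=\mu-\sum_{t=1}^{T-2}\lambda^*_t\ge0,\qquad\lambda_T^*=0.$$
We show that $\lambda^*$ is the unique minimizer of $\Phi_S$.

At $\lambda^*$, up to constants and positive factors, a reader belonging to $t$ runs its probe at price $\lambda_t^*$. Dial $q$ runs its probe at price $\lambda^*_t-q\Omega$. An anchor has one best ranking with document 1 in a slot where $w=0$, and another with document 1 in a slot where $w=1$.

Choose a best ranking in each sampled session. Let $G_t$ be the total delivered to constraint $t$ on $S$, minus $\nu\epsilon b_t$. We record three facts.

First, $G_0=-\epsilon n/32+O(\eta)$ if all anchors choose $w=0$. By (b), $G_0\ge\epsilon n/64-O(\eta)$ if they all choose $w=1$.

Second, fix $t\in[T-2]$ and consider the contributions through $\tilde a$. Sampled dials with $q>q_t$ contribute zero. Dial $q_t$ contributes $\eta$ times (3), with $\zeta_i=g+D_{ti}$ and a bit $x$ of our choice. The readers contribute $-\eta\sum_i\kappa_iD_{ti}+O(\eta^2)$. By the choice of $b_t$,
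$$G_t-G_0=\eta\big(x-\tfrac12\big)+O(\eta^2).$$

Third, in each pair of reader groups exactly one group has bit $1$, and it is sampled at least as often as the other. The sample therefore delivers $\frac18(\epsilon n+\sum|D_{ti}|)$ to constraint $T$. We have $\nu(1+10\Delta)\le1+12\Delta$ and $\sqrt s\ge200\Delta s$. So (c) gives
$$8G_T\ge N\sqrt s/4-48\Delta sN>0.$$

Now let $\lambda\ge0$ and $\xi=\lambda-\lambda^*$, so that $\xi_T\ge0$. For any choice of best rankings,
$$\Phi_S(\lambda)-\Phi_S(\lambda^*)\ge\Big(\sum_{t=0}^{T-2}\xi_t\Big)G_0+\sum_{t=1}^{T-2}\xi_t(G_t-G_0)+\xi_TG_T.$$
Choose the anchors' rankings to match the sign of $\sum_{t=0}^{T-2}\xi_t$. Choose the bit of dial $q_t$ to match the sign of $\xi_t$. For small $\eta$, the three facts give a constant $c_S>0$ with
$$\Phi_S(\lambda)\ge\Phi_S(\lambda^*)+c_S\|\lambda-\lambda^*\|\quad\text{for all }\lambda\ge0.\tag{4}$$
The algorithm therefore learns $\lambda^*$.

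*The shortfall.* At $\lambda^*$, the unsampled sessions deliver exactly $\frac18\big((1-\epsilon)n-\sum|D_{ti}|\big)$ to constraint $T$, whichever best rankings they use. The sampled sessions deliver at most $\epsilon n$, however they are ranked. The total is at most
$$\frac{(1+7\epsilon)n}8<\frac{(1-\Delta)(1+10\Delta)n}8=(1-\Delta)b_T.\tag{5}$$

**Part 3.** There are finitely many good samples. Changing the curves and weights by at most $\omega$ changes $\Phi_S(\lambda)$ by at most a constant times $\omega(1+\|\lambda\|)$. By (4), minimizers still exist, and they all tend to $\lambda^*$ as $\omega\to0$.

A ranking that was not best at $\lambda^*$ lost by a fixed positive amount, so it is still not best for small $\omega$. Deliveries change continuously, and (5) is strict. ∎

### Proof of Proposition 4.2

When $v=w$, each session sorts its documents by $u_{ke}+\sum_t\lambda_ta_{kte}$. All rankings are thus determined by the signs of $n\binom m2$ affine functions on $\mathbb R^T$. There are at most $(nm^2)^T$ sign patterns.

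For one pattern and one constraint $t$, let $Z$ and $Z_S$ be the deliveries over all sessions and over $S$. The Chernoff bound holds for sampling without replacement [H]. It gives
$$Z_S\le(1+\epsilon)\epsilon\max(Z,b_t),$$
except with probability $e^{-\epsilon^3B/3}$. By a union bound, this holds for all patterns and constraints with probability at least $1-\epsilon$.

At the learned prices, complementary slackness and general position give
$$Z_S\ge\nu\epsilon b_t-T\ge(1+3\epsilon)\epsilon b_t.$$
Hence $Z>b_t$, and
$$Z-Z_S\ge Z_S\Big(\frac1{\epsilon(1+\epsilon)}-1\Big)\ge(1+3\epsilon)(1-2\epsilon)b_t\ge b_t.\qquad∎$$

### Proof of Theorem 4.3

**Part 1.** Take $Q=\lfloor m^{1/5}\rfloor$, $h=\lfloor\frac15\log_3m\rfloor$ and $\delta_j=(4Q+1)^{1-j}$. For $z\in[Q]^h$, the price $\lambda_z=\sum_jz_j\delta_j\ge1$ has digits $z$.

In Lemma 6.1 with $\alpha=0$, the walk $x^z$ is the unique best walk at $\lambda_z$. These $Q^h$ walks therefore have distinct slopes. Apply Lemma 6.2 with $\omega=\lambda$, and set $v=X$, $w=Y$, $u=u^\circ$ and $a=c^\circ+a^\circ$. The value function is differentiable at each $\lambda_z$, with $Q^h=m^{\Omega(\log m)}$ different derivatives. Adding constants to $u$ and $a$ makes them nonnegative.

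**Part 2.** A small perturbation destroys no linear piece. After perturbing and relabeling the documents, we may assume that $v$, $w$ and $a$ are strictly decreasing.

We may also assume that no three rankings tie at any price. Indeed, three permutation matrices give linearly independent differences $E,E'$. A tie then requires the nontrivial polynomial equation
$$(u^\top Ev)(a^\top E'w)=(u^\top E'v)(a^\top Ew).$$

At a breakpoint $\lambda$, there are thus exactly two best rankings. Call them $\sigma$ and $\sigma'$, where $W_{\sigma'}(a)>W_\sigma(a)$. They differ by a single cycle, since two cycles could be applied separately.

Let $n_\sigma(i,p)$ count the documents among $1,\dots,i$ that $\sigma$ places in slots $1,\dots,p$. We claim that the differences $n_{\sigma'}(i,p)-n_\sigma(i,p)$ are all nonnegative or all nonpositive. This is clear for a transposition, so assume that the cycle has length at least three.

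Draw slot $p$ at the point $(v_p,w_p)$. Strict complementarity in linear programming gives numbers $\beta_p$ and affine functions
$$\ell_e(x,y)=u_ex+\lambda a_ey-\alpha_e$$
such that $\ell_e(v_p,w_p)\le\beta_p$, with equality exactly for $p\in\{\sigma(e),\sigma'(e)\}$.

Draw each moving document $e$ as a directed segment from $\sigma(e)$ to $\sigma'(e)$. On this segment, $\ell_e$ is at least the function of every other moving document, and strictly larger in the relative interior. The segments therefore form a simple closed polygon.

Take a vertical line separating slot $p$ from slot $p+1$. Suppose $e$ crosses it below $e'$. Then $\ell_{e'}-\ell_e$ changes from negative to positive going up the line, so $a_{e'}>a_e$. Hence the moving documents among $1,\dots,i$ that cross the line make the topmost crossings.

Crossings alternate in direction, and the top one points right exactly when the polygon runs clockwise. So all the differences lie in $\{0,1\}$, or all lie in $\{0,-1\}$. This proves the claim.

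Summation by parts gives
$$W_\sigma(a)=\text{const}+\sum_{i,p<m}(a_i-a_{i+1})(w_p-w_{p+1})\,n_\sigma(i,p).$$
Since $W_{\sigma'}(a)>W_\sigma(a)$, we conclude that $n_{\sigma'}\ge n_\sigma$ entrywise. For distinct permutations, this inequality means that $\sigma'$ lies strictly below $\sigma$ in Bruhat order, and so has fewer inversions [BB, Theorem 2.1.5]. There are therefore at most $\binom m2$ breakpoints. ∎
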